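# Scarcity in Place of Ignorability: Identifying the Effect of Rationed Wildfire Suppression under a Bridge or a Completeness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crew allocation models need the damage that each fire would cause under each suppression plan. These counterfactuals are usually learned by assuming that there is no hidden confounding. This paper shows that the constraints which make crews scarce allow that assumption to be relaxed. Fires are independent and identically distributed given an unobserved weather state, and dispatchers act on unobserved assessments. Both hidden variables may be continuous. Suppose that outcomes are bounded and admit a bridge: an unknown bounded function of the covariates that has the same mean as the outcome given the hidden variables. We prove that, with an even number of fires, the mean outcome of a plan is identified under *every* dispatch rule if and only if every feasible allocation uses that plan. No relevance, completeness or overlap condition is needed. If the bridge lies in a known ball of a kernel space and the plan is always used within a fixed set of $m$ fires, with $m$ even, a convex program attains error $O(N^{-1/(2m)})$ from $N$ independent episodes. This exponent is optimal. For optimizing dispatchers, completeness and support conditions extend identification to other plans. In a one-day model with diminishing perceived returns, $G$ fires, $J$ crews and at most $K$ crews per fire, they identify the whole treatment-response distribution without a bridge whenever $3K\le J\le G-4$.

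## 1. Introduction

In a severe season, there are more fires than crews to fight them, and agencies must choose which fires to engage. Boussioux, Jacquillat, Reger and Wachspress (2026) support these choices in two stages. They learn the effect of crews on fire growth from historical records, and then optimize suppression plans and crew routes against the learned model. The savings they report are computed under that model. Its causal interpretation rests on conditional ignorability, and they caution that unobserved confounding may remain.

This paper asks what dispatch records reveal when ignorability fails. There are two obstacles:

- *Private information.* Dispatchers know things about each fire that are never recorded, and the analyst does not know how they use them. Adjusting for covariates can then leave a bias of unknown size and sign.
- *Shared weather.* Competition from other fires is a natural instrument. However, simultaneous fires share unrecorded conditions, so a busy day is also a dangerous day. The usual exclusion restriction fails.

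Our starting point is a fact that appears in the optimization stage and goes unused in the prediction stage: the linking constraint between fire demand and crew supply. When $J$ crews face more than $J$ fires, some fire goes unattended, however severe they all are. We show that this forces selection to leave a trace in the joint distribution of competing fires, and that the trace can be used to correct the bias. Throughout, fires are independent and identically distributed given a hidden weather state.

The first contribution is a characterization that holds for arbitrary dispatch rules (Theorem 1). It assumes bounded outcomes and the existence of an outcome bridge, a condition that covers covariate adjustment, difference-in-differences and proxy models. The analyst need not know which of these applies. With an even number of fires, the mean outcome of a plan is identified under every dispatch rule exactly when no feasible allocation avoids the plan. In particular, the acres saved on a day with $J$ crews and at least $J+2$ fires are identified, whatever routing and rest rules were followed. The proof rests on a product identity, which shows that the covariates of rival fires are informative in every direction that affects the answer.

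The second contribution is an estimator with an optimal worst-case rate (Theorem 2). Suppose that the bridge lies in a known ball of a reproducing kernel Hilbert space, and that the plan is always used within a fixed set of $m$ fires, with $m$ even. One convex program then has error $O(N^{-1/(2m)})$ from $N$ independent episodes. The bound does not depend on the dispatch rule or on the dimension of the covariates, and a matching lower bound holds for a simple priority rule.

The third contribution covers plans that can be avoided (Theorem 3). Suppose that the dispatcher solves the two-sided set partitioning problem of Boussioux et al. (2026), with zero crew costs and privately perceived damages that have full support among monotone damages. If the covariates satisfy a completeness condition, a bridge identifies every plan that exhausts the capacity left by some plans for the other fires.

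The fourth contribution removes the bridge in the one-day model (Theorem 4). Crews go where their perceived marginal benefit is highest, these benefits are diminishing and have full support, and $3K\le J\le G-4$. If the records of unattended and of fully staffed fires satisfy a completeness condition, the distribution of the outcome is identified at every staffing level. Covariates are optional here, since the outcomes themselves can supply the information.

## 2. Literature Review

**Causal inference with scarce resources.** Boussioux et al. (2026) estimate suppression effects by double machine learning (Chernozhukov et al. 2018), with each fire-day as one observation. Congestion serves as an instrument in healthcare operations (Kim et al. 2015), as do rivals' characteristics in demand estimation (Berry et al. 1995). Recent work interprets instrumental-variable estimates under capacity constraints (Bengtsson and Engström 2026) and randomizes priority queues (Lee et al. 2026). These methods need exogenous variation. Without it, selection models are generally not point identified (Heckman and Honoré 1990, Honoré and Hu 2020). This paper assumes no observed exogenous variation: the numbers of fires and crews can be constant, and rivals may share a hidden confounder.

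**Proximal causal inference.** Bridge functions and the moment equations that they satisfy come from Miao et al. (2018) and Cui et al. (2024). Egami and Tchetgen Tchetgen (2024) use other units in a network as negative controls. This literature needs a second proxy that is sufficiently related to the confounder. The requirement takes the form of completeness, or of the existence of a second bridge (Kallus et al. 2021, Zhang et al. 2023). Severini and Tripathi (2012) give related range conditions for linear functionals. Park et al. (2024) use a single proxy, which must be independent of treatment given the untreated outcome.

Our contribution to this line is to derive the relevance of the second proxy from a feasibility constraint, for every assignment rule. The estimator is the kernel moment method of Mastouri et al. (2021), applied with a product kernel over rivals. The product identity, the characterization and the minimax rate are new to our knowledge.

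**Mixtures and order statistics.** Repeated measurements identify latent variables under rank or completeness conditions (Hu and Schennach 2008, Allman et al. 2009). Vandermeulen and Scott (2019) show that four draws determine a finite mixture with linearly independent components. We use a continuous analogue, proved in the spirit of Lamperti (1958). In auctions, Mbakop (2017) and Luo et al. (2022) recover hidden heterogeneity from order statistics of observed bids. Theorem 4 also exploits adjacent order statistics, but no bid is observed, and the identity of the marginal bidder is unknown.

## 3. Model Formulation

### 3.1. Problem Statement and Structure

An *episode* is a day, or a planning horizon, in one jurisdiction. It has $G$ fires. A *plan* is a vector of crew counts, one per period. The set of plans $\mathcal Q$ is finite and contains the no-crew plan $0$. The dispatcher selects an allocation $\boldsymbol x=(x_1,\dots,x_G)$ from a set $\mathcal X\subseteq\mathcal Q^G$, which encodes crew supply, travel and rest.

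Each episode has a hidden weather state $W$. Fire $g$ has covariates $X_g$, real potential outcomes $Y_g(q)$ for $q\in\mathcal Q$, and a hidden *assessment* $V_g$. The assessment collects everything about the fire on which the dispatcher acts. All variables take values in standard Borel spaces, and we drop the index $g$ for a generic fire.

**Assumption 1.** *Given $W$, the triples $(V_g,X_g,Y_g(\cdot))$ are independent and identically distributed. Given $(W,V_1,\dots,V_G)$, the allocation is independent of the covariates and potential outcomes of all fires.*

The second sentence defines the assessment and does not restrict the dispatch rule. The rule may be randomized, suboptimal or asymmetric across fires.

The analyst sees the *log* $(X_g,x_g,Y_g)_{g\le G}$, where $Y_g=Y_g(x_g)$. A quantity is *identified* if it is the same in any two models that satisfy the stated assumptions and generate the same distribution of logs. In Sections 4 and 5.1, outcomes are scaled to lie in $[-1,1]$.

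The setup has two limitations. First, all dependence between fires passes through $W$ and the allocation, which excludes fires that merge. Second, $G$ and $\mathcal X$ are fixed. When they vary, the results apply within each stratum of episodes that satisfies Assumption 1. The law of $W$ may differ across strata, so crew supply may respond to the weather.

### 3.2. Outcome bridges

**Definition 1.** A *bridge* for plan $q$ is a bounded function $h$ such that $\mathbb E[Y(q)-h(X)\mid W,V]=0$.

A bridge exists in each of the following cases:

- *Ignorability.* The covariates are part of $V$, and $\mathbb E[Y(q)\mid W,V]$ depends only on $X$. Then $h(X)=\mathbb E[Y(q)\mid X]$.
- *Persistent hidden severity.* Yesterday's growth is $X=V+\xi$ and today's is $Y(q)=a+bV+\xi'$. All variables are bounded, and the noises have mean zero given $(W,V)$. Then $h(X)=a+bX$. Difference-in-differences is the case $b=1$.
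- *Informative covariates.* The pair $(W,V)$ takes finitely many values, and the corresponding laws of $X$ are linearly independent. Then every bounded outcome has a bridge, even if $X$ affects it directly.

A bridge gives $\mathbb E[Y(q)]=\mathbb E[h(X)]$. The difficulty is that $h$ is unknown, and regressing $Y$ on $X$ among the fires that received $q$ does not recover it in general.

## 4. Identification under Arbitrary Dispatch

### 4.1. Unavoidable plans

**Definition 2.** Plan $q$ is *unavoidable* on a set of fires if every allocation in $\mathcal X$ gives $q$ to at least one fire in the set.

On a single day with $J$ crews, the no-crew plan is unavoidable on any $J+1$ fires. Over $T$ days, it is unavoidable on any $JT+1$ fires. If a fixed roster of suppression packages is matched to the fires, every package is unavoidable on the set of all fires.

Label the set $\{1,\dots,m\}$, and let $I_g$ indicate that $g$ is the first fire in it to receive $q$. Unavoidability means that $I_1+\dots+I_m=1$.

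**Lemma 1 (Product identity).** *Under Assumption 1, if $q$ is unavoidable on $\{1,\dots,m\}$, every bounded function $\Delta$ satisfies*

$$\mathbb E\Big[\big(\mathbb E[\Delta(X)\mid W]\big)^m\Big]=\sum_{g=1}^m\mathbb E\Big[I_g\,\Delta(X_g)\prod_{i\le m,\ i\ne g}\Delta(X_i)\Big].\tag{1}$$

Think of $\Delta$ as the error in a candidate bridge. For even $m$, the left side is at least the $m$-th power of the resulting bias. Each term on the right tests the error on a fire that received $q$ against a function of its rivals' covariates. An error that causes bias must therefore fail one of these tests. This leads to the following equations in $h$, which involve only the log:

$$\mathbb E\big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}\,(Y_g-h(X_g))\,\psi(X_{-g})\big]=0\quad\text{for all }\boldsymbol y\in\mathcal X,\ g\text{ with }y_g=q,\text{ and bounded }\psi.\tag{2}$$

**Theorem 1.**

*(i) Suppose that Assumption 1 holds, that $q$ has a bridge, and that $q$ is unavoidable on a set of even size. Then Equation (2) has a bounded solution, and every bounded solution satisfies $\mathbb E[h(X)]=\mathbb E[Y(q)]$. Hence $\mathbb E[Y(q)]$ is identified.*

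*(ii) Suppose that some allocation in $\mathcal X$ does not use $q$. Then there are two models that satisfy Assumption 1, have bridges for all plans and generate the same distribution of logs, but have different values of $\mathbb E[Y(q)]$. They share a dispatch rule that gives every feasible allocation positive probability at every assessment profile.*

For even $G$, the two parts form a necessary and sufficient condition. Part (ii) shows that overlap cannot take the place of the hard constraint.

*Example with $G=2$ and $J=1$.* Take the persistent-severity model for the no-crew plan. Let $u$ be the unattended fire and $r$ its rival, which receives the crew. Equation (2) says that $Y_u-a-bX_u$ has mean zero and is uncorrelated with $X_r$. This determines $(a,b)$ unless $\operatorname{Cov}(X_u,X_r)=0$. Since $X_uX_r=X_1X_2$ and $X_u+X_r=X_1+X_2$, every dispatch rule satisfies

$$\operatorname{Cov}(X_u,X_r)=\operatorname{Var}\big(\mathbb E[X\mid W]\big)+\big(\mathbb E[X]-\mathbb E[X_u]\big)^2.$$

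If the covariance vanishes, then $\mathbb E[X_u]=\mathbb E[X]$, and so $\mathbb E[Y(0)]=\mathbb E[Y_u]$. The instrument is irrelevant only when there is no bias to correct.

**Remark 1.** The theorem applies to $Y(q)\varphi(X)$ whenever this variable has a bridge, and then identifies plan costs by fire class. If $\varphi$ is bounded and depends on covariates that are part of $V$, then $\varphi h$ is such a bridge. For $q=0$, the theorem identifies the expected acres saved, $G\,\mathbb E[Y(0)]-\mathbb E[\sum_gY_g]$.

### 4.2. Estimation algorithm and optimal rate

Suppose that we observe $N$ independent episodes, indexed by $\ell$. Let $\kappa$ be a measurable kernel on covariates with $\kappa(x,x)\le1$, let $\mathcal H$ be its reproducing kernel Hilbert space, assumed separable, and fix a radius $\rho\ge1$.

> **Algorithm 1. RivalMoments.**
>
> **Step 1.** In each episode, let $g_\ell$ be the first of fires $1,\dots,m$ to receive $q$. Define $e_\ell(h)=Y_{\ell g_\ell}-h(X_{\ell g_\ell})$.
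>
> **Step 2.** Compute $\Gamma_{\ell\ell'}=\mathbb 1\{g_\ell=g_{\ell'}\}\prod_{i\le m,\ i\ne g_\ell}\kappa(X_{\ell i},X_{\ell'i})$.
>
> **Step 3.** Find $\widehat h$ that minimizes $\sum_{\ell,\ell'}\Gamma_{\ell\ell'}e_\ell(h)e_{\ell'}(h)$ subject to $\|h\|_{\mathcal H}\le\rho$.
>
> **Step 4.** Return $\widehat\mu=N^{-1}\sum_\ell\widehat h(X_{\ell1})$.

Projecting $h$ onto the span of the functions $\kappa(X_{\ell g_\ell},\cdot)$ preserves the objective and does not increase the norm. Step 3 is thus a convex quadratic program with $N$ variables and one quadratic constraint.

**Theorem 2.** *Suppose that Assumption 1 holds and that $q$ is unavoidable on $\{1,\dots,m\}$, with $m$ even. Suppose that some $h^*$ with $\|h^*\|_{\mathcal H}\le\rho$ satisfies $|\mathbb E[Y(q)-h^*(X)\mid W,V]|\le\varepsilon$ almost surely.*

*(i) Under every dispatch rule,*

$$\mathbb E\big|\widehat\mu-\mathbb E[Y(q)]\big|\le5\rho\Big(\frac{\varepsilon}{\rho}+\frac1{\sqrt N}\Big)^{1/m}.$$

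*(ii) If $\varepsilon=0$ and some $H\in\mathcal H^{\otimes(m-1)}$ satisfies $\mathbb E[\mathbb 1\{x_1=q\}H(X_2,\dots,X_m)\mid X_1]=1$, the expected error is at most $(4\|H\|+1)\rho/\sqrt N$.*

*(iii) The exponent in (i) is optimal. Let $J=m-1$ crews be sent to distinct fires among $G\ge m$. Take $q=0$, $\rho=1$, $\varepsilon=0$, and $\kappa(x,x')=xx'$ on $\{-1,1\}$. Every estimator has expected error at least $\frac1{16}\,8^{-G/m}N^{-1/(2m)}$ in some model that satisfies the hypotheses.*

The worst-case rate is slow in a large jurisdiction, and part (iii) shows that this is inherent. A fire of top priority is seen unattended only when more than $J$ such fires burn together. Part (ii) shows that the same algorithm attains the parametric rate under a familiar range condition (Severini and Tripathi 2012), which here involves only observed variables.

## 5. Identification under Optimized Dispatch

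By Theorem 1(ii), avoidable plans require some restriction on the dispatcher. We now assume that the dispatcher optimizes perceived damages, which need not be correct. We call a variable $R$ *complete* for $U$ if $\mathbb E[u(U)\mid R]=0$ implies $u(U)=0$ almost surely, for every integrable $u(U)$.

For example, suppose that $R$ includes an injective vector function of $U$ plus independent noise whose characteristic function has no zero. Then $R$ is complete, by uniqueness of Fourier transforms. Neither the function nor the noise law needs to be known.

### 5.1. Two-sided set partitioning dispatch

Fix the crew networks, and let $\mathcal X$ contain the allocations whose demands can be covered by some crew routes. Since supply may exceed demand, $\mathcal X$ is closed under replacing plans by componentwise smaller ones. The assessment $V_g\in\mathbb R^{\mathcal Q}$ lists the perceived damages, normalized by $V_g(0)=0$. The dispatcher solves

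$$\min_{\boldsymbol x\in\mathcal X}\ \sum_{g=1}^GV_g(x_g).\tag{3}$$

This is the model of Boussioux et al. (2026) with zero crew costs, as in their implementation. No convexity is imposed.

**Definition 3.** Plan $q$ is *residual* if there are a fire and plans $\boldsymbol y$ for its rivals such that $q$ is the greatest plan for that fire that is feasible alongside $\boldsymbol y$.

For example, with $\mathcal Q=\{0,\dots,J\}^T$ and no travel or rest, every plan is residual: give one rival all remaining crews.

**Theorem 3.** *Suppose that Assumption 1 holds, that the dispatcher solves Problem (3), and that $X$ is complete for $(W,V)$. Suppose that $V$ is almost surely strictly decreasing in the plan, and that its support given $W$ contains every non-increasing vector $v$ with $v(0)=0$. If $q$ is residual and has a bridge, every bounded solution of Equation (2) satisfies $\mathbb E[h(X)]=\mathbb E[Y(q)]$. Hence $\mathbb E[Y(q)]$ is identified.*

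### 5.2. The full treatment-response curve without a bridge

Consider one day with $J$ crews and $\mathcal Q=\{0,\dots,K\}$. The assessment is a list of *bids* $b_1\ge\dots\ge b_K$, where $b_k$ is the logarithm of the perceived benefit of a $k$-th crew. Set $b_0=\infty$ and $b_{K+1}=-\infty$. Only perceived returns are assumed to diminish; the true outcomes need not be monotone or convex in $k$. We call $R(k)=(X,Y(k))$ the *record* of a fire at level $k$.

**Assumption 2.** *The crews go to the $J$ highest bids. Given $W=w$, each of $b_1,\dots,b_K$ has a positive density $f_k(w,\cdot)$ on $\mathbb R$, and*

$$a_k(w,c):=\mathbb P(b_{k+1}<c<b_k\mid W=w)>0\quad\text{for all }c\in\mathbb R\text{ and }k=0,\dots,K.$$

**Assumption 3.** *The record $R(0)$ is complete for $(W,b_1)$, and the record $R(K)$ is complete for $(W,b_K)$.*

Assumption 3 concerns one bid at a time and places no condition on intermediate levels. When $W$ is constant, it can hold without covariates. For instance, $Y(0)$ and $Y(K)$ may be unknown strictly monotone functions of $b_1$ and $b_K$, plus independent Gaussian noise.

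**Theorem 4.** *Suppose that Assumptions 1–3 hold and that $3K\le J\le G-4$. Then the joint distribution of $(X,Y(k))$ is identified for every $k=0,\dots,K$. So is the distribution of the log that the same population and bidding rule would generate with $G'$ fires and $J'$ crews, for any $0<J'<G'K$.*

For integrable outcomes, this gives the curve $\mathbb E[Y(k)\mid X]$ that Boussioux et al. (2026) estimate under ignorability. It also gives the value of adding crews, and of pooling identical jurisdictions that share their weather.

The proof conditions on the weather and on the lowest accepted bid. Unattended fires are then independent, and four of them reveal the distribution of this hidden state. Exactly one attended fire sits at the cutoff, and a third cumulant isolates its record. Conditioning on the highest rejected bid gives a second representation of the same data. Comparing the two reveals where the cutoff lies in the distribution of bids.

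*Example with $G=9$, $J=5$ and $K=1$.* Assumption 3 cannot be dropped. Take no weather or covariates, let $u$ be the uniform rank of the bid, and let $Y(1)$ be an independent Bernoulli variable with mean $1/2$. Given $u$, let $Y(0)$ be Bernoulli with mean $\frac12\pm\frac13(2u-\frac12)$. Given the lowest accepted rank $C$, the unattended outcomes are independent with mean $\frac12\pm\frac13(C-\frac12)$. Since $C$ is the median of nine uniform variables, it is symmetric about $\frac12$, and both signs generate the same logs. Yet $\mathbb E[Y(0)]$ is $2/3$ under one sign and $1/3$ under the other.

## 6. Conclusion

The constraints that link fires to crews also carry statistical information. For fires that are independent and identically distributed given hidden weather, a bridge identifies any plan that is unavoidable on an even number of fires, under any dispatch rule. For bridges in a kernel ball, a convex program attains the optimal worst-case rate. When dispatchers optimize, completeness and support conditions extend identification to residual plans and, in the one-day bidding model, remove the need for a bridge. The arguments apply equally to other rationed treatments that fit Assumption 1.

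Several questions remain. Theorems 3 and 4 give no convergence rates, and we have not evaluated Algorithm 1 on field data. It is also open whether the bridge can be removed in the multi-period model with routing.

---

# Electronic Companion

## EC.1. Proofs from Section 4

### EC.1.1. Proof of Lemma 1

Since $\sum_gI_g=1$, the right side of Equation (1) equals $\mathbb E[\prod_{i\le m}\Delta(X_i)]$. Given $W$, the factors are independent and identically distributed, which yields the left side. ∎

### EC.1.2. Proof of Theorem 1

*Part (i).* Condition on $(W,V_1,\dots,V_G)$. By Assumption 1, the allocation, the pair $(X_g,Y_g(q))$ and the vector $X_{-g}$ are then mutually independent, and the law of the pair depends only on $(W,V_g)$. Define $r_h(W,V)=\mathbb E[Y(q)-h(X)\mid W,V]$. For $y_g=q$, we obtain

$$\mathbb E\big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}(Y_g-h(X_g))\psi(X_{-g})\big]=\mathbb E\big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}\,r_h(W,V_g)\,\psi(X_{-g})\big].\tag{EC.1}$$

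Thus a bridge $h^*$ solves Equation (2).

Let $h$ be any bounded solution, and put $\Delta=h-h^*$. Subtracting the two sets of equations gives

$$\mathbb E\big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}\,\Delta(X_g)\,\psi(X_{-g})\big]=0\quad\text{whenever }y_g=q.\tag{EC.2}$$

Take $\psi=\prod_{i\le m,\,i\ne g}\Delta(X_i)$, and sum over the allocations in which $g$ is the first fire with plan $q$. This shows that every term on the right of Equation (1) is zero. Since $m$ is even, $\mathbb E[\Delta(X)\mid W]=0$. Therefore $\mathbb E[h(X)]=\mathbb E[h^*(X)]=\mathbb E[Y(q)]$. The distribution of logs determines both the solution set of Equation (2) and the law of $X$, so this value is identified.

*Part (ii).* Let $\boldsymbol y^0\in\mathcal X$ avoid $q$. Take $W$ constant and $V$ uniform on $\{-1,1\}$. Let $X\in\{-1,1\}$ have conditional law $p(x\mid v)$, equal to $3/4$ if $x=v$ and $1/4$ otherwise. Put $\tau(1)=1$ and $\tau(-1)=1/2$. The dispatcher chooses each $\boldsymbol y\ne\boldsymbol y^0$ with probability $|\mathcal X|^{-1}\prod_{g:y_g=q}\tau(V_g)$. It chooses $\boldsymbol y^0$ with the remaining probability, which is at least $|\mathcal X|^{-1}$.

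Set $Y(q')=0$ for $q'\ne q$. In model $s\in\{0,1\}$, let $Y(q)\in\{-1,1\}$ satisfy

$$\mathbb E[Y(q)\mid V=v,X=x]=\frac{s\,v}{8\,\tau(v)\,p(x\mid v)}\in[-1,1].$$

Since $\mathbb E[X\mid V]=V/2$, every function of $V$ is the conditional mean of an affine function of $X$. Both models therefore have bridges.

A log with allocation $\boldsymbol y^0$ contains no value of $Y(q)$, so its probability does not depend on $s$. The probability of any other log factors over fires. A fire with plan $q$, covariate $x$ and outcome $o$ contributes

$$\sum_{v=\pm1}\frac12\,\tau(v)p(x\mid v)\cdot\frac12\Big(1+\frac{o\,s\,v}{8\tau(v)p(x\mid v)}\Big)=\frac14\sum_{v=\pm1}\tau(v)p(x\mid v),$$

which does not depend on $s$ either. However, $\mathbb E[Y(q)]=\frac s8\sum_vv/\tau(v)=-s/8$. ∎

### EC.1.3. Proof of Theorem 2

*Part (i).* Write $\Phi(x)=\kappa(x,\cdot)$. In the direct sum of $m$ copies of $\mathcal H^{\otimes(m-1)}$, define $M(h)$ by its components

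$$M_g(h)=\mathbb E\Big[I_g\,(Y_g-h(X_g))\bigotimes_{i\le m,\ i\ne g}\Phi(X_i)\Big].$$

Let $\widehat M(h)$ be the sample version. The objective of Step 3 equals $N^2\|\widehat M(h)\|^2$.

Exactly one $I_g$ is nonzero. The contribution of one episode therefore has the form $\xi-\Xi h$, where $\|\xi\|\le1$ and $\Xi$ is an operator of Hilbert–Schmidt norm at most one. An average of $N$ independent copies of a Hilbert-space vector of norm at most one deviates from its mean by at most $N^{-1/2}$ in expectation. Hence

$$\zeta:=\sup_{\|h\|\le\rho}\|\widehat M(h)-M(h)\|\quad\text{satisfies}\quad\mathbb E[\zeta]\le\frac{1+\rho}{\sqrt N}\le\frac{2\rho}{\sqrt N}.$$

Equation (EC.1) gives $\|M(h^*)\|\le\varepsilon$. By optimality of $\widehat h$, we have $\|M(\widehat h)\|\le\varepsilon+2\zeta$. Therefore

$$\|M(h^*)-M(\widehat h)\|\le2\varepsilon+2\zeta.\tag{EC.3}$$

Fix the sample, put $\Delta=\widehat h-h^*$, and let $\overline\Delta$ be the mean of $\Delta(X)$ for a new fire. Jensen's inequality, Lemma 1 and the Cauchy–Schwarz inequality give

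$$|\overline\Delta|^m\le\sum_{g=1}^m\big\langle M_g(h^*)-M_g(\widehat h),\ \Delta^{\otimes(m-1)}\big\rangle\le\sqrt m\,(2\varepsilon+2\zeta)(2\rho)^{m-1}.$$

Let $t=\varepsilon/\rho+N^{-1/2}$, so that $\mathbb E[2\varepsilon+2\zeta]\le4\rho t$. By concavity of the $m$-th root,

$$\mathbb E|\overline\Delta|\le2\rho\,(2\sqrt m)^{1/m}t^{1/m}\le4\rho\,t^{1/m}.$$

The average in Step 4 differs from the population mean of $\widehat h$ by at most $\rho\|N^{-1}\sum_\ell\Phi(X_{\ell1})-\mathbb E\Phi(X)\|$, whose expectation is at most $\rho/\sqrt N$. Also, $|\mathbb E[h^*(X)]-\mathbb E[Y(q)]|\le\varepsilon$. The total expected error is thus at most $4\rho t^{1/m}+\rho t$, which proves the claim for $t\le1$. For $t>1$, the claim holds because the error never exceeds $\rho+1$.

*Part (ii).* Since $I_1=\mathbb 1\{x_1=q\}$, the hypothesis gives $\overline\Delta=\langle M_1(h^*)-M_1(\widehat h),H\rangle$. By Equation (EC.3), $\mathbb E|\overline\Delta|\le4\rho\|H\|/\sqrt N$. Adding the error of Step 4 gives the bound.

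*Part (iii).* We use the two-point method (Tsybakov 2009, Chapter 2). Put $\delta=(16\cdot64^GN)^{-1/(2m)}$, which is at most $1/2$. Take $W$ constant and $V\in\{0,1\}$ with $\mathbb P(V=1)=\delta$. The dispatcher serves fires with $V=1$ first and breaks ties uniformly. Given $V$, let $X$ and $Y(0)$ be independent signs with means $V/2$ and $sV/2$, where $s\in\{0,1\}$. Set $Y(1)=0$. Then $h^*(x)=sx$ is a bridge of norm at most one, and $\mathbb E[Y(0)]=s\delta/2$.

Let $P_s$ be the law of one log. The two models can be coupled to agree unless an unattended fire has $V=1$. This requires at least $J+1=m$ such fires, so $\|P_1-P_0\|_1\le2\cdot2^G\delta^m$.

The event that all assessments are zero has probability at least $2^{-G}$. On this event, the log is uniform over its at most $8^G$ possible values. Every possible log thus has $P_0$-probability at least $16^{-G}$, and

$$\chi^2(P_1\,\|\,P_0)\le16^G\|P_1-P_0\|_1^2\le4\cdot64^G\delta^{2m}=\frac1{4N}.$$

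The Kullback–Leibler divergence between the two samples is then at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since the targets differ by $\delta/2$, every estimator has expected error at least $\delta/8$ in one of the models. Finally, $\delta\ge\frac12\,8^{-G/m}N^{-1/(2m)}$ because $m\ge2$. ∎

## EC.2. Proofs from Section 5

### EC.2.1. Proof of Theorem 3

Let fire 1 and the rival plans $y_2,\dots,y_G$ be as in Definition 3. Let $\Delta$ be the difference between a bounded solution of Equation (2) and a bridge, and put $d(W,V)=\mathbb E[\Delta(X)\mid W,V]$. It suffices to show that $\mathbb E[d(W,V)\mid W]=0$. Define

$$u(W,V_{-1})=\mathbb E\big[\mathbb 1\{x_1=q\}\,d(W,V_1)\mid W,V_{-1}\big].$$

Sum Equation (EC.2) over the allocations that give $q$ to fire 1. By Assumption 1, this yields $\mathbb E[u\prod_{i\ge2}\psi_i(X_i)]=0$ for all bounded $\psi_i$.

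We replace the factors $\psi_i(X_i)$, one at a time, by arbitrary bounded functions of $(W,V_i)$. At step $i$, the conditional mean of all the other factors given $(W,V_i,X_i)$ is a bounded function of $(W,V_i)$ alone. It is orthogonal to every $\psi_i(X_i)$, so it vanishes by completeness, and the replacement keeps the expectation at zero. After the last step, we conclude that $u=0$ almost surely.

Now fix $L,\gamma>0$. For each rival $i$, consider the non-increasing vector

$$v_i(q')=L\,\mathbb 1\{y_i=0\}-L\,\mathbb 1\{q'\ge y_i\}.$$

Given $W$, the event that $\|V_i-v_i\|_\infty<\gamma$ for all $i\ge2$ has positive probability. Call $V_1$ *regular* if its range is less than $L-2G\gamma$ and $V_1(q')-V_1(q)>2G\gamma$ for all $q'\le q$ with $q'\ne q$.

On this event, a regular fire 1 receives $q$. Indeed, an allocation in which some rival does not receive at least $y_i$ costs more than $(q,y_2,\dots,y_G)$. In any other feasible allocation, downward closure and Definition 3 imply $x_1\le q$. If $x_1\ne q$, that allocation also costs more.

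For almost every $w$, the event contains a rival profile at which $u$ vanishes. Hence

$$\big|\mathbb E[d(W,V_1)\mid W=w]\big|\le\|d\|_\infty\,\mathbb P(V_1\text{ is not regular}\mid W=w).$$

Let $L\to\infty$ and $\gamma\to0$ along a sequence. Since $V_1$ is strictly decreasing, the right side tends to zero. ∎

### EC.2.2. Cutoff representation

Write $z=(w,c)$, and let $\lambda$ be the product of the law of $W$ and Lebesgue measure. Define two conditional laws of $R(k)$:

- $A_k(z)$ is its law given $W=w$ and $b_{k+1}<c<b_k$, for $k\ge0$.
- $U_k(z)$ is its law given $W=w$ and $b_k=c$, for $k\ge1$.

For a bounded test function $\varphi$, we write $A_k[\varphi]$ and $U_k[\varphi]$ for the corresponding means, viewed as functions of $z$. Let $\eta_k=f_k/a_k$ for $k\ge1$. For an allocation with $n_k$ fires at level $k$, put

$$\pi_n=\prod_{k=0}^Ka_k^{n_k},\qquad p_n=\pi_n\sum_{k=1}^Kn_k\eta_k.$$

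Let $R_g=(X_g,Y_g)$ be the observed record of fire $g$.

**Lemma EC.1.** *Suppose that Assumptions 1 and 2 hold and that $0<J<GK$. Every allocation $\boldsymbol y$ of the $J$ crews, with counts $n$, satisfies*

$$\mathbb E\Big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}\prod_g\varphi_g(R_g)\Big]=\int\pi_n\sum_{i:\,y_i\ge1}\eta_{y_i}U_{y_i}[\varphi_i]\prod_{g\ne i}A_{y_g}[\varphi_g]\,d\lambda.\tag{EC.4}$$

*If $y_g=K$, it also satisfies*

$$\mathbb E\big[\mathbb 1\{\boldsymbol x=\boldsymbol y\}\varphi(R_g)\big]=\int A_K[\varphi]\;\pi_n\sum_{k=1}^Kn_{k-1}\frac{f_k}{a_{k-1}}\,d\lambda.\tag{EC.5}$$

*Proof.* Bids of different fires are almost surely distinct. Partition the event $\{\boldsymbol x=\boldsymbol y\}$ by the fire $i$ that holds the lowest accepted bid. Condition on $W=w$ and on the $y_i$-th bid of fire $i$ being $c$, which has density $f_{y_i}(z)$. The event then requires exactly that every other fire $g$ have $b_{y_g+1}<c<b_{y_g}$. Conditional independence gives Equation (EC.4).

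For Equation (EC.5), partition by the fire that holds the highest rejected bid. If that fire is at level $k-1$, the bid has density $f_k(z)$. It is never at level $K$, so fire $g$ always contributes $a_KA_K[\varphi]$. ∎

**Lemma EC.2.** *Suppose that Assumptions 2 and 3 hold. Let $k\in\{0,K\}$ and $u\in L^1(\lambda)$. If $\int A_k[\varphi]\,u\,d\lambda=0$ for all bounded $\varphi$, then $u=0$ almost everywhere.*

*Proof.* For $k=0$, define $H(w,v)=\int_v^\infty u(w,c)/a_0(w,c)\,dc$. For almost every $w$, this integral converges for all $v$, because $a_0$ is positive and increasing in $c$. Since $a_0(w,c)=\mathbb P(b_1<c\mid W=w)$, Fubini's theorem gives $\mathbb E|H(W,b_1)|\le\|u\|_1$ and

$$\mathbb E[\varphi(R(0))H(W,b_1)]=\int A_0[\varphi]\,u\,d\lambda=0.$$

By completeness, $H(W,b_1)=0$ almost surely. As $f_1>0$ and $H$ is continuous in $v$, the function $H(w,\cdot)$ vanishes for almost every $w$. Differentiating gives $u=0$. For $k=K$, use $b_K$ and $H(w,v)=\int_{-\infty}^vu(w,c)/a_K(w,c)\,dc$. ∎

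### EC.2.3. Proof of Theorem 4

Take two models that satisfy the hypotheses and generate the same distribution of logs. We mark the second with tildes. Let $n^0$ be the counts of an allocation that gives one crew to each of $J$ fires, and put $\nu=p_{n^0}\lambda$. This measure is finite by Equation (EC.4), and it is equivalent to $\lambda$.

**Step 1: the hidden state.** An allocation with counts $n^0$ leaves at least four fires unattended. By Equation (EC.4),

$$\int\prod_{i=1}^4A_0[\varphi_i]\,d\nu=\int\prod_{i=1}^4\widetilde A_0[\varphi_i]\,d\widetilde\nu.$$

The functions $A_0[\varphi]$ are dense in $L^4(\nu)$, because their annihilator in $L^{4/3}(\nu)$ is zero by Lemma EC.2. Hence the map $A_0[\varphi]\mapsto\widetilde A_0[\varphi]$ extends to a linear isometry $S:L^4(\nu)\to L^4(\widetilde\nu)$. It satisfies $S1=1$ and preserves integrals of fourfold products. For bounded $u$ and $v$, expanding the square gives

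$$\int\big(Su\,Sv-S(uv)\big)^2d\widetilde\nu=\int(u^2v^2-2u^2v^2+u^2v^2)\,d\nu=0.$$

So $S$ is multiplicative on bounded functions, and all mixed moments of the variables $A_0[\varphi]$ agree in the two models. These variables are bounded, so their moments determine their joint laws. Thus the image of $\nu$ under $z\mapsto A_0(z)$ equals the image of $\widetilde\nu$ under $z\mapsto\widetilde A_0(z)$.

By density, every bounded measurable function of $z$ is almost everywhere a function of $A_0(z)$. By truncation, so is every real measurable function. The same holds in the second model. Call a quantity *recoverable* if its versions in the two models, written as functions of $A_0$, agree almost everywhere under the common image measure. A measurable function of recoverable quantities is recoverable, and the $\nu$-integral of a recoverable quantity is the same in both models.

We will use the following test. Let $k\in\{0,K\}$, and suppose that every $A_k[\varphi]$ is recoverable. *If $\Lambda$ is $\nu$-integrable and all the integrals $\int A_k[\varphi]\Lambda\,d\nu$ agree in the two models, then $\Lambda$ is recoverable.* To see this, write $\widetilde\Lambda$ as a function of $\widetilde A_0$, evaluate that function at $A_0(z)$, and apply Lemma EC.2 to $p_{n^0}$ times its difference from $\Lambda$. For $k=0$, the hypothesis on $A_k$ holds by definition.

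**Step 2: relative frequencies.** Define

$$\theta_k=\frac{\eta_k}{J\eta_1},\qquad t=\frac{a_1}{a_0},\qquad r_k=\frac{a_k}{a_0\,t^k}.$$

Then $\theta_1=1/J$ and $r_0=r_1=1$. Any counts $n$ with $G$ fires and $J$ crews satisfy $\pi_n/\pi_{n^0}=\prod_kr_k^{n_k}$.

Fix $k\ge2$ and $j\in\{1,2,3\}$. Let $n^{k,j}$ give $k$ crews to each of $j$ fires and one crew to each of $J-jk$ fires. This is possible because $J\ge3K$, and it leaves some fire unattended. Apply Equation (EC.4) with a test function on that fire only. By Step 1,

$$\sigma_j:=\frac{p_{n^{k,j}}}{p_{n^0}}=r_k^{\,j}(1+js_k),\qquad\text{where }s_k=\theta_k-\frac kJ,$$

is recoverable. Direct calculation gives

$$\sigma_1^2-\sigma_2=r_k^2s_k^2,\qquad\sigma_2^2-\sigma_1\sigma_3=r_k^4s_k^2.$$

Where the first expression is nonzero, $r_k$ is the square root of the second divided by the first. Elsewhere $s_k=0$ and $r_k=\sigma_1$. In both cases, $s_k=\sigma_1/r_k-1$. Thus every $r_k$ and every $\theta_k$ is recoverable.

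**Step 3: the marginal fire.** Fix $k\ge1$. Take $n=n^{k,3}$ if $k\ge2$ and $n=n^0$ if $k=1$, so that at least three fires are at level $k$. For a bounded $\varphi$, put

$$\omega=\frac{\theta_k}{\sum_{i\ge1}n_i\theta_i},\qquad\alpha=A_k[\varphi],\qquad\beta=\omega\,(U_k[\varphi]-\alpha).$$

The weight $\omega$ is positive and recoverable. Apply Equation (EC.4) with an arbitrary test function $\psi$ on one unattended fire, and with $\varphi$ on $j\in\{1,2,3\}$ fires at level $k$. The result is $\int A_0[\psi]\,(p_n/p_{n^0})\,M_j\,d\nu$, where

$$M_j=(1-j\omega)\alpha^j+j\omega\,U_k[\varphi]\,\alpha^{j-1}=\alpha^j+j\alpha^{j-1}\beta.$$

The ratio $p_n/p_{n^0}$ is positive and recoverable, so $M_1$, $M_2$ and $M_3$ are recoverable. They satisfy

$$M_3-3M_1M_2+2M_1^3=2\beta^3.$$

Hence $\beta$ is recoverable. So are $A_k[\varphi]=M_1-\beta$ and $U_k[\varphi]=A_k[\varphi]+\beta/\omega$.

**Step 4: the position of the cutoff.** Use the counts $n$ of Step 3 for $k=K$. Since $f_k/a_{k-1}=\eta_k\,t\,r_k/r_{k-1}$, the right side of Equation (EC.5) equals $\int A_K[\varphi]\,\Lambda\,d\nu$, where

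$$\Lambda=t\,\Big(\prod_kr_k^{n_k}\Big)\sum_{k=1}^Kn_{k-1}\,\theta_k\,\frac{r_k}{r_{k-1}}.$$

Taking $\varphi=1$ shows that $\Lambda$ is integrable. By Step 3, the test of Step 1 applies with $k=K$, so $\Lambda$ is recoverable. The coefficient of $t$ is positive and recoverable. Therefore $t$ is recoverable. Since $\sum_ka_k=1$, so is every

$$a_k=\frac{r_k\,t^k}{\sum_{i=0}^Kr_i\,t^i}.$$

**Step 5: integration.** We have $f_k\,\lambda=(a_k\theta_k/\pi_{n^0})\,\nu$, and this density is recoverable. For $k\ge1$,

$$\mathbb E[\varphi(R(k))]=\int U_k[\varphi]\,f_k\,d\lambda$$

is therefore the same in both models.

For $k=0$, we have $\big|A_0[\varphi]-\mathbb E[\varphi(R(0))\mid W=w]\big|\le2\|\varphi\|_\infty(1-a_0)$. As $a_0(w,\cdot)$ is the distribution function with density $f_1(w,\cdot)$, every integer $j\ge1$ satisfies

$$\Big|\mathbb E[\varphi(R(0))]-\int A_0[\varphi]\;j\,a_0^{\,j-1}f_1\,d\lambda\Big|\le\frac{2\|\varphi\|_\infty}{j+1}.$$

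The integral is the same in both models. Letting $j\to\infty$ identifies the law of $R(0)$.

Finally, apply Equation (EC.4) with $G'$ fires and $J'$ crews, and substitute $\eta_k\,\lambda=(\theta_k/\pi_{n^0})\,\nu$. The right side becomes the $\nu$-integral of a recoverable quantity. This identifies the distribution of the log for $(G',J')$. ∎
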